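# Instance-Optimal Two-Sample Testing in Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every distribution $\nu$ on a ball of radius $D$ in $\mathbb R^d$, the smallest sliced 1-Wasserstein distance from $\nu$ at which all alternatives can be detected with $n$ observations. Up to constants depending only on the error probabilities, it equals
$$\frac1{\sqrt d}\Big(\frac{\Lambda(\nu)}{\sqrt n}+\frac Dn\Big).$$
The functional $\Lambda$ is explicit: it depends only on the Frobenius norm of the covariance and on the law of the distance to the mean. There is no regularity assumption, no relation between $n$ and $d$, and no logarithmic gap. One tuning-free permutation test, which knows neither $\nu$ nor $D$, attains this rate at all $\nu$ simultaneously. We also analyze the plug-in permutation test of Tran and Schreuder. Under a Poincaré inequality, and for $n\ge\sqrt d$, it attains the optimal rate $n^{-1/2}d^{-1/4}$, below its own estimation error. At other distributions it loses a factor $d^{1/8}$.

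## 1 INTRODUCTION

A simulator or a generative model is validated against one particular data distribution $\nu$. Writing $\mu$ for the law of its output, one tests
$$H_0:\mu=\nu\qquad\text{against}\qquad H_1:\mu\ne\nu .$$
The sliced Wasserstein (SW) distance is a common way to measure the discrepancy. The practical question is how small a discrepancy can be detected at this $\nu$, and by which test.

Tran and Schreuder (2025) answered the worst-case version of the question. Their permutation test detects separations of order $n^{-1/2}$ between distributions on a ball, and a distribution with two atoms shows that the exponent cannot be improved. This does not tell us the difficulty at a distribution spread over many dimensions. Nor does it tell us whether a single untuned test can be the right one for every data set, a possibility raised by their experiments.

We answer both questions for $\mathrm{SW}_1$. Our main result, Theorem 4, gives the local minimax separation at every $\nu$ in closed form. The distance $\mathrm{SW}_1$ separates all distributions, yet the answer depends only on the covariance of $\nu$ and on the law of the distance to its mean. A single two-sample test attains it, so knowing $\nu$ exactly gains at most a constant factor. In total variation, the analogous statement is false.

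We then locate the test of Tran and Schreuder relative to this benchmark. It is minimax optimal, jointly in $n$ and $d$, over distributions satisfying a Poincaré inequality (Theorem 5). It is not optimal at every distribution (Proposition 6).

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 defines the test, Section 5 states the results, and Section 6 gives examples. The proofs are in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Problem setup

We observe independent i.i.d. samples $Y_1,\dots,Y_n\sim\mu$ and $Z_1,\dots,Z_m\sim\nu$ in $\mathbb R^d$, with $6\le n\le m$. A test $\phi\in\{0,1\}$ may be randomized, and it rejects $H_0$ when $\phi=1$. We fix error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. The set of distributions on $B_D=\{\|x\|\le D\}$ is denoted by $\mathcal P(B_D)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

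### 2.2 Sliced Wasserstein distance

Let $\Pi^\theta(x)=\langle\theta,x\rangle$ and let $\sigma$ be the uniform law on the unit sphere. Then
$$\mathrm{SW}_1(\mu,\nu)=\int \mathrm W_1(\Pi^\theta_\#\mu,\Pi^\theta_\#\nu)\,\sigma(d\theta),$$
where $\mathrm W_1$ on the line is the $L^1$ distance between distribution functions.

### 2.3 Local minimax optimality

For $\nu\in\mathcal P(B_D)$, the separation of a test at $\nu$ is
$$\epsilon(\phi,\nu)=\inf\big\{\epsilon>0:\ \mathbb P_{\mu\times\nu}(\phi=0)\le\beta\ \text{ for all }\mu\in\mathcal P(B_D)\text{ with }\mathrm{SW}_1(\mu,\nu)\ge\epsilon\big\}.$$
The *local minimax separation* is
$$\epsilon^\dagger_{n,m}(\nu)=\inf\{\epsilon(\phi,\nu):\ \mathbb P_{\nu\times\nu}(\phi=1)\le\alpha\}.$$
The tests in this infimum may depend on $\nu$ and $D$, and need to be valid only at $\nu$. A test is *instance-optimal* if it has level $\alpha$ at every $\nu$ and its separation at every $\nu$ is within a constant factor of $\epsilon^\dagger_{n,m}(\nu)$.

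**Definition 1.** Let $X\sim\eta$ have mean $c_\eta$ and covariance $\Sigma_\eta$. Put $R=\|X-c_\eta\|$ and $r_\eta=\mathbb ER$. Define
$$\Lambda(\eta)=\|\Sigma_\eta\|_F^{1/2}+\sqrt{\operatorname{Var}R}+\Big(\int_{2r_\eta}^\infty s^{1/3}\,\mathbb P(R\ge s)^{2/3}\,ds\Big)^{3/4}.$$

The three terms correspond to three ways of hiding a perturbation: moving the mean in an unknown direction, changing the average radius, and redistributing mass among distant shells.

## 3 RELATED WORK

**Optimal transport-based methods.** The closest work is Tran and Schreuder (2025), which treats $\mathrm{SW}_p^p$ for all $p\ge1$. For $p=1$, their proofs give a worst-case upper bound of order $D/\sqrt n$ and a lower bound of order $D/\sqrt{nd}$. Tran (2026) obtains minimax estimation rates over moment classes. Maillard and Saumard (2026) bound the separation of resampling tests based on integral probability metrics. For the unsliced distance, Lee, Kim and Park (2026) give worst-case testing rates. Deng, Li and Wu (2017) give nearly matching instance-wise bounds for that distance, for a known null satisfying a doubling condition.

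**Instance-optimal testing.** Valiant and Valiant (2017) developed instance-optimal identity testing for discrete distributions in total variation; see also Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2022). Our exponent $2/3$ comes from the same optimization as theirs, applied to shells. Lam-Weil, Carpentier and Sriperumbudur (2022) showed that local two-sample testing in total variation can be strictly harder than testing against a known null.

**Projections in high dimension.** Inner products of independent points and fluctuations of the norm control how close to Gaussian a random projection is (Diaconis and Freedman, 1984; Reeves, 2017). Nadjahi et al. (2021) used this to approximate SW distances. The norm $\|\Sigma\|_F$ also governs tests for means (Chen and Qin, 2010), and kernel tests under moment and factor assumptions (Yan and Zhang, 2023). Our results do not require the projections to be nearly Gaussian.

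**Calibration and proof techniques.** Our statistic is a reweighted form of the projected Cramér, or energy, statistic (Baringhaus and Franz, 2004; Székely and Rizzo, 2004). We handle its permutation threshold by the second-moment method of Kim, Balakrishnan and Wasserman (2022). For the plug-in test we compare means under the true and the permuted labels. Diakonikolas et al. (2021) and Canonne and Sun (2022) use a similar expectation gap for discrete distributions.

To our knowledge, neither the local rate for a sliced Wasserstein distance nor a test adapting to it was previously known.

## 4 REWEIGHTED PERMUTATION TEST

### 4.1 Permutation procedure

For a statistic $T$, let $T^\pi$ be its value after the pooled observations are permuted by $\pi$. Draw independent uniform permutations $\pi_1,\dots,\pi_B$, where $\alpha(B+1)\ge1$ throughout. The permutation test rejects if
$$1+\#\{b\le B:\ T^{\pi_b}\ge T\}\le\alpha(B+1).\tag{1}$$
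The plug-in test $\phi^{\rm plug}$ of Tran and Schreuder, for $p=1$, applies (1) to
$$T=\frac1L\sum_{\ell=1}^L\mathrm W_1(\Pi^{\theta_\ell}_\#\widehat\mu_n,\Pi^{\theta_\ell}_\#\widehat\nu_m),\qquad\theta_\ell\overset{\rm iid}\sim\sigma,$$
where $\widehat\mu_n$ and $\widehat\nu_m$ are the empirical measures. Our test also uses isotropic directions, but it learns how to weight the positions along each slice.

**Algorithm 1 (the test $\phi^{\rm rw}$).** Let $k=\lfloor n/3\rfloor$. Form three disjoint blocks, each with $k$ points from each sample.

1. *Center.* Let $\hat c$ be the mean of block 1, and $\hat r$ the average distance of its points to $\hat c$.
2. *Weights.* Let $\widehat Q(s)$ be the fraction of block 2 at distance at least $s$ from $\hat c$. Let $\widehat D$ be the maximum of $4\hat r$ and these $2k$ distances. If $\widehat D=0$, accept. Otherwise put $\widehat I=\int_{2\hat r}^\infty s^{1/3}\widehat Q(s)^{2/3}ds$ and, for $t>0$,
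$$w(t)=\frac{\hat r}{(\hat r+t)^2}+\frac1{\widehat I}\int_{2\hat r}^\infty\frac{s}{(s+t)^2}\,s^{1/3}\widehat Q(s)^{2/3}\,ds .$$
Omit the second term if $\widehat I=0$. Then $w>0$ and $\int_0^\infty w\le2$. Let $A(t)=\int_0^{\max(t,0)}du/w(u)$.
3. *Slices.* Put $\tilde x=(x-\hat c)\min(1,\widehat D/\|x-\hat c\|)$. Draw independent $g_1,\dots,g_L\sim\mathcal N(0,I_d)$ and set
$$K(x,y)=\frac1L\sum_{\ell=1}^L\min\big\{A(\langle g_\ell,\tilde x\rangle),A(\langle g_\ell,\tilde y\rangle)\big\}.$$
4. *Decision.* On block 3, apply (1) to
$$U=\frac1{k(k-1)}\sum_{i\ne j}\big[K(Y_i,Y_j)+K(Z_i,Z_j)\big]-\frac2{k^2}\sum_{i,j}K(Y_i,Z_j).$$

### 4.2 Computational complexity

Once a slice is sorted, its contribution to $U$ takes linear time for each permutation. The cost is therefore $O(Ln(d+\log n+B))$, as for the plug-in test with $m=n$, plus $2kL$ evaluations of the univariate function $A$.

## 5 THEORETICAL ANALYSIS

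Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $(\alpha,\beta)$.

### 5.1 Level of the test

**Theorem 2 (Type I error).** For every distribution $\nu$, $\ \mathbb P_{\nu\times\nu}(\phi^{\rm rw}=1)\le\alpha$.

### 5.2 Power of the test

The power bound does not need bounded support.

**Theorem 3 (Power).** Let $\mu\ne\nu$ have finite second moments. Put $\bar\mu=(\mu+\nu)/2$ and $\tau^2=\operatorname{tr}\Sigma_{\bar\mu}$. The test $\phi^{\rm rw}$ has power at least $1-\beta$ if
$$\sqrt d\;\mathrm{SW}_1(\mu,\nu)\ge C_0\Big[\frac{\Lambda(\bar\mu)}{\sqrt n}+\tau\Big(\frac1n+\frac1L+\frac1{\sqrt n\,L^{1/4}}\Big)\Big].$$

Since $\tau\le d^{1/4}\|\Sigma_{\bar\mu}\|_F^{1/2}$, the terms involving $L$ are absorbed by the others when $L\ge\max(n,d)$.

### 5.3 Instance optimality

**Theorem 4 (Main result).** Let $d\ge1$, $m\ge n\ge6$, $D>0$ and $L\ge\max(n,d)$. For every $\nu\in\mathcal P(B_D)$,
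$$\frac c{\sqrt d}\Big(\frac{\Lambda(\nu)}{\sqrt n}+\frac Dn\Big)\ \le\ \epsilon_{n,m}^\dagger(\nu)\ \le\ \epsilon(\phi^{\rm rw},\nu)\ \le\ \frac C{\sqrt d}\Big(\frac{\Lambda(\nu)}{\sqrt n}+\frac Dn\Big).$$

The upper bound rests on two estimates. The first reduces the noise of the whole family of half-space indicators to inner products and radii (Lemma 12). The second shows that an alternative cannot increase $\Lambda$ much without being far from $\nu$ in $\mathrm{SW}_1$ (Lemma 11). The lower bound uses one perturbation of $\nu$ for each of the four terms.

### 5.4 The plug-in test

Let $\mathcal P_\kappa$ be the class of distributions $\eta$ on $\mathbb R^d$ such that $\operatorname{Var}_\eta f\le\kappa^2\int\|\nabla f\|^2d\eta$ for all smooth $f$. It contains every Gaussian law with covariance at most $\kappa^2I_d$.

**Theorem 5.** Let $n=m$.

(i) If $n,L\ge C_0$ and $\mu,\nu\in\mathcal P_\kappa$, then $\phi^{\rm plug}$ has power at least $1-\beta$ whenever
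$$\mathrm{SW}_1(\mu,\nu)\ge C_0\,\kappa\Big(\frac1{\sqrt n\,\min(d,L)^{1/4}}+\frac1n+\frac1{L\sqrt d}\Big).$$

(ii) Suppose a level-$\alpha$ test sees the data only through their projections on $L$ directions chosen independently of the data. Then its power is below $1-\beta$ for some Gaussian $\mu,\nu\in\mathcal P_\kappa$ with $\mathrm{SW}_1(\mu,\nu)\ge c\,\kappa\, n^{-1/2}\min(d,L)^{-1/4}$.

With $L=d$, part (ii) covers all tests. So for $n\ge\max(C_0,\sqrt d)$, the minimax rate over $\mathcal P_\kappa$ is $\kappa n^{-1/2}d^{-1/4}$, and $\phi^{\rm plug}$ attains it once $L\ge\max(C_0,d,\sqrt n)$. For $\mu=\nu=\mathcal N(0,I_d)$ the plug-in statistic has mean of order $n^{-1/2}$, so the test detects distances far below its estimation error. The dependence on $L$ agrees qualitatively with the mean-shift experiment of Tran and Schreuder.

However, a few distant points common to both distributions can mask a difference in the bulk.

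**Proposition 6.** Fix $B$. There is $c=c(\alpha,\beta,B)>0$ such that, for every $d$ and $D$ and all sufficiently large $n=m$, some $\nu\in\mathcal P(B_D)$ satisfies
$$\epsilon(\phi^{\rm plug},\nu)\ge c\,d^{1/8}\,\epsilon^\dagger_{n,n}(\nu)\qquad\text{for all }L\ge d.$$

## 6 EXAMPLES

**The worst case.** We have $\Lambda\lesssim D$ on $\mathcal P(B_D)$, and $\Lambda=D$ for two equal antipodal atoms on the boundary. The worst-case rate is therefore $D/\sqrt{nd}$.

**Log-concave distributions.** Every log-concave $\nu$ lies in $\mathcal P_\kappa$ with $\kappa^2\lesssim\|\Sigma_\nu\|_F$ (Lee and Vempala, 2024). The Poincaré inequality gives $\operatorname{Var}R\le\kappa^2$ and exponential tails for $(R-r_\nu)/\kappa$ (Bakry, Gentil and Ledoux, 2014, Chapter 4). Hence $\Lambda(\nu)\asymp\|\Sigma_\nu\|_F^{1/2}$. For the uniform law on $B_D$, the rate is $D(n^{-1/2}d^{-3/4}+n^{-1}d^{-1/2})$.

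**Normalized data.** Every centered distribution on a sphere has $\Lambda(\nu)=\|\Sigma_\nu\|_F^{1/2}$, whether it is discrete, smooth or supported on a submanifold.

**The other two terms are needed.** For the equal mixture of the uniform laws on the spheres of radii $D$ and $D/2$, the three terms of $\Lambda$ have orders $Dd^{-1/4}$, $D$ and $0$. For a symmetric law on $[-D,D]$ with $\mathbb P(|X|\ge s)=s^{-2}$ on $[1,D]$ and $D$ large, their orders are $(\log D)^{1/2}$, $(\log D)^{1/2}$ and $(\log D)^{3/4}$.

## 7 CONCLUSION

The difficulty of $\mathrm{SW}_1$ testing at a given distribution is determined by its covariance and its radial law, and one permutation test adapts to both. We have not treated $p>1$, where the distance is no longer a norm of $\mu-\nu$. We have also not optimized the dependence on $(\alpha,\beta)$ or evaluated the test numerically.

## References

- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
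- Balakrishnan, S., Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.*
- Baringhaus, L., Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.*
- Buja, A., Logan, B., Reeds, J., Shepp, L. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.*
- Canonne, C., Sun, Y. (2022). Optimal closeness testing of discrete distributions made (complex) simple. arXiv preprint.
- Chen, S. X., Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*
- Chhor, J., Carpentier, A. (2022). Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. *Math. Stat. Learn.*
- Deng, S., Li, W., Wu, X. (2017). Wasserstein identity testing. arXiv:1710.10457.
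- Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Diakonikolas, I., Gouleakis, T., Kane, D., Peebles, J., Price, E. (2021). Optimal testing of discrete distributions with high probability. *STOC*.
- Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *ZAMM*.
- Kim, I., Balakrishnan, S., Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.*
- Lam-Weil, J., Carpentier, A., Sriperumbudur, B. (2022). Local minimax rates for closeness testing of discrete distributions. *Bernoulli*.
- Lee, B., Kim, I., Park, C. (2026). Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.
- Lee, Y. T., Vempala, S. (2024). Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.*
- Maillard, G., Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
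- Nadjahi, K., Durmus, A., Jacob, P., Badeau, R., Şimşekli, U. (2021). Fast approximation of the sliced-Wasserstein distance using concentration of random projections. *NeurIPS*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *ISIT*.
- Romano, J., Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *JASA*.
- Székely, G., Rizzo, M. (2004). Testing for equal distributions in high dimension. *InterStat*.
- Tran, B. T. (2026). Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740.
- Tran, B. T., Schreuder, N. (2025). Minimax-optimal two-sample test with sliced Wasserstein. arXiv:2510.27498.
- Valiant, G., Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*
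- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wellner, J. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete*.
- Yan, J., Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*.

---

# Supplementary Material

## OVERVIEW

Section A collects standard tools and Section B studies $\Lambda$. Section C proves Theorems 2 and 3 and the upper bound in Theorem 4. Section D proves the lower bounds. Section E treats the plug-in test.

**Additional notation.** The vector $g$ is standard Gaussian, $\Phi$ is the normal distribution function, and $\bar\Phi=1-\Phi$, with $\bar\Phi(t/0)=0$ for $t>0$. We work with
$$\mathsf S(\mu,\nu)=\mathbb E\,\mathrm W_1(\Pi^g_\#\mu,\Pi^g_\#\nu)=\mathbb E\|g\|\cdot\mathrm{SW}_1(\mu,\nu),\qquad\sqrt{2d/\pi}\le\mathbb E\|g\|\le\sqrt d .$$
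This is a translation-invariant norm of $\mu-\nu$, and it is at most $\int\|x\|\,d|\mu-\nu|$. Kantorovich duality gives
$$\mathbb E\Big|\int\psi(\langle g,x\rangle)\,d(\mu-\nu)\Big|\le\operatorname{Lip}(\psi)\,\mathsf S(\mu,\nu).\tag{2}$$
Taking $\psi(t)=t$, $|t|$ and $\cos(t/s)$, we obtain
$$\|c_\mu-c_\nu\|\lesssim\mathsf S,\qquad\Big|\int\|x\|\,d(\mu-\nu)\Big|\lesssim\mathsf S,\qquad\Big|\int e^{-\|x\|^2/2s^2}d(\mu-\nu)\Big|\le\frac{\mathsf S}s.\tag{3}$$

## A SOME USEFUL INEQUALITIES

We use three classical Gaussian facts.

- **Gebelein (1941).** If $(G_1,G_2)$ is a Gaussian pair with correlation $\rho$, then $|\operatorname{Cov}(f_1(G_1),f_2(G_2))|\le|\rho|\,(\operatorname{Var}f_1(G_1)\operatorname{Var}f_2(G_2))^{1/2}$.
- **Maurey and Pisier (Pisier, 1986).** If $f$ is smooth and Lipschitz with $\mathbb Ef(g)=0$, then $\mathbb Ee^{f(g)}\le\mathbb Ee^{(\pi/2)\langle\nabla f(g),g'\rangle}$, where $g'$ is an independent copy of $g$.
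- **Poincaré and Cheeger (Bakry, Gentil and Ledoux, 2014).** For locally Lipschitz $f$, $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ and $\mathbb E|f(g)-\operatorname{med}f|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(g)\|$.

**Lemma 7.** If $f\ge0$ is $l$-Lipschitz, then $\mathbb Ef(g)^2\le4(\mathbb Ef(g))^2+3l\,\mathbb Ef(g)$.

*Proof.* Apply Cheeger's inequality to $f^2$, and use $\operatorname{med}f\le2\mathbb Ef$. ∎

**Lemma 8.** Let $\zeta,\zeta'$ be independent vectors, both standard Gaussian or both with independent Rademacher coordinates. If $\|M\|_F\le1/2$, then $\mathbb Ee^{\zeta^\top M\zeta'}\le e^{\|M\|_F^2}$.

*Proof.* In the Gaussian case the expectation is $\det(I-M^\top M)^{-1/2}$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/4]$. Two applications of $\cosh x\le e^{x^2/2}$ reduce the Rademacher case to this one. ∎

**Lemma 9.** For any fixed $t$, the test (1) accepts with probability at most $\mathbb P(T\le t)+\frac2\alpha\mathbb P(T^{\pi_1}>t)$.

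*Proof.* If it accepts and $T>t$, then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the $T^{\pi_b}$ exceed $t$. Apply Markov's inequality. ∎

## B PROPERTIES OF THE FUNCTIONAL $\Lambda$

For $c\in\mathbb R^d$, $r\ge0$ and $X\sim\eta$, put $R=\|X-c\|$ and $Q(s)=\mathbb P(R\ge s)$. Define $\Lambda(\eta;c,r)=\Lambda_1+\Lambda_2+\Lambda_3$ by
$$\Lambda_1^2=\|\mathbb E(X-c)(X-c)^\top\|_F,\qquad\Lambda_2^2=\mathbb E(R-r)^2,\qquad\Lambda_3^{4/3}=\int_{2r}^\infty s^{1/3}Q(s)^{2/3}ds.$$
Thus $\Lambda(\eta)=\Lambda(\eta;c_\eta,r_\eta)$.

Let $\mathcal D_r=\{2^jr:j\ge2\}$ for $r>0$, and $\mathcal D_0=\{2^j:j\in\mathbb Z\}$. The intervals $[u,2u)$, $u\in\mathcal D_r$, cover $(4r,\infty)$. Integrating over the intervals $[u/2,u]$ gives
$$\sum_{u\in\mathcal D_r}u^{4/3}Q(u)^{2/3}\lesssim\Lambda_3^{4/3}.\tag{4}$$

**Lemma 10 (Choice of center).** For all $(c,r)$ and $(c',r')$,
$$\Lambda(\eta;c',r')\lesssim\Lambda(\eta;c,r)+\|c-c'\|+|r-r'|\qquad\text{and}\qquad\Lambda(\eta)\lesssim\Lambda(\eta;c,r).$$

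*Proof.* Let $a=\|c-c'\|+|r-r'|$, and use primes for quantities at $(c',r')$. The Frobenius norm is monotone on positive semidefinite matrices, so $\Lambda_1'^2\le2\Lambda_1^2+2a^2$. Also $\Lambda_2'\le\Lambda_2+a$.

In the integral defining $\Lambda_3'^{4/3}$, the range $s\le8a$ contributes $\lesssim a^{4/3}$. For $s>\max(8a,2r')$ we have $r\le5s/8$, and $R'\ge s$ implies $R\ge7s/8$. There are two cases.

- If $s\le4r$, then $s\in[8r/5,4r]$ and $Q'(s)\le16\Lambda_2^2/s^2$. This range contributes $\lesssim\Lambda_2^{4/3}$.
- If $s>4r$, then $Q'(s)\le Q(s/2)$. This range contributes $\lesssim\Lambda_3^{4/3}$.

The second claim follows from the first, since $\|c_\eta-c\|\le\Lambda_1$ and $|r_\eta-r|\le\Lambda_1+\Lambda_2$. ∎

**Lemma 11 (Stability).** For $\eta,\nu\in\mathcal P(B_D)$,
$$\Lambda(\eta)\lesssim\Lambda(\nu)+\sqrt{D\,\mathsf S(\eta,\nu)}.$$

*Proof.* Translate so that $c_\nu=0$. Then $R=\|x\|\le2D$ on both supports. Put $r=r_\nu$ and $\mathsf S=\mathsf S(\eta,\nu)$. By Lemma 10 it suffices to bound the three terms of $\Lambda(\eta;0,r)$.

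*First term.* Let $s=4D$, and let $M\succeq0$ have $\|M\|_F=1$ and eigenvalues $\lambda_j$. A Gaussian integral gives
$$\mathbb E\big[e^{ig^\top Mg/2}\cos(\langle g,x\rangle/s)\big]=\prod_j(1-i\lambda_j)^{-1/2}\,\exp\Big(-\frac{x^\top(I-iM)^{-1}x}{2s^2}\Big).$$
The product has modulus $\prod_j(1+\lambda_j^2)^{-1/4}\ge e^{-1/4}$, whatever the dimension. The imaginary part of the last exponential is $-f(x)$, where
$$f(x)=\exp\Big(-\frac{x^\top(I+M^2)^{-1}x}{2s^2}\Big)\sin\Big(\frac{x^\top M(I+M^2)^{-1}x}{2s^2}\Big).$$
Since $|e^{ig^\top Mg/2}|=1$, (2) gives $|\int f\,d(\eta-\nu)|\le e^{1/4}\mathsf S/s$. For $\|x\|\le s$ we have $f(x)\asymp x^\top Mx/s^2$. Hence
$$\int x^\top Mx\,d\eta\lesssim\int x^\top Mx\,d\nu+D\mathsf S\le\|\Sigma_\nu\|_F+D\mathsf S .$$
The supremum of the left side over $M$ is $\|\int xx^\top d\eta\|_F$.

*Second term.* With $s=4D$, let $G(v)=s^2(1-e^{-v^2/2s^2})$. On $[0,2D]$ we have $G''\in[1/2,1]$ and $0\le G'\le2D$. Therefore
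$$(R-r)^2\asymp G(R)-G(r)-G'(r)(R-r).$$
By (3), the integrals of the right side under $\eta$ and $\nu$ differ by $\lesssim D\mathsf S$. So $\int(R-r)^2d\eta\lesssim\Lambda(\nu)^2+D\mathsf S$.

*Third term.* For $s>2r$, let $f_s=(e^{-R^2/2s^2}-e^{-r^2/2s^2})^2$. Then $f_s\gtrsim1$ on $\{R\ge s\}$. Expanding the square and using (3) gives $|\int f_s\,d(\eta-\nu)|\lesssim\mathsf S/s$. Moreover $f_s\lesssim r^2(R-r)^2/s^4$ when $R\le4r$, and $f_s\le\min(1,R/s)^4$ otherwise. Thus
$$\eta(R\ge s)\lesssim\frac{\mathsf S}s+\frac{r^2\Lambda(\nu)^2}{s^4}+\sum_{u\in\mathcal D_r}\nu(R\ge u)\min(1,u/s)^4 .$$
Raise this to the power $2/3$, which is subadditive, and integrate against $s^{1/3}ds$ over $2r<s\le2D$. Up to absolute constants, the three parts contribute at most
$$(D\mathsf S)^{2/3},\qquad\Lambda(\nu)^{4/3},\qquad\sum_{u\in\mathcal D_r}u^{4/3}\nu(R\ge u)^{2/3}.$$
The last sum is $\lesssim\Lambda(\nu)^{4/3}$ by (4). ∎

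## C LEVEL AND POWER GUARANTEES FOR ALGORITHM 1

### C.1 Proof of Theorem 2

Condition on blocks 1 and 2 and on the directions. Under $H_0$, the variables $U,U^{\pi_1},\dots,U^{\pi_B}$ are exchangeable. So (1) holds with probability at most $\alpha$ (Romano and Wolf, 2005, Lemma 1). ∎

### C.2 Proof of Theorem 3

#### Main ingredient for the proof

Given $r\ge0$ and a positive function $w$ with $w(t)\ge r/(r+t)^2$, define
$$\psi_x(g,t)=\mathbf 1\{\langle g,x\rangle>t\}-\bar\Phi(t/r),\qquad h_g(x,y)=\int_0^\infty\psi_x(g,t)\psi_y(g,t)\frac{dt}{w(t)}.$$

**Lemma 12.** Let $a=\|x\|\le b=\|y\|$.

(i) If $a\le4r$, then $|\mathbb Eh_g(x,y)|\lesssim|\langle x,y\rangle|+|a-r|\,|b-r|$ and $\mathbb Eh_g(x,y)^2\lesssim r^4$.

(ii) If $a>4r$ and, for some $\lambda>0$, $w(t)\ge\lambda a/(a+t)^2$ for all $t>0$, then $\mathbb Eh_g(x,y)^2\lesssim a^4/\lambda^2$.

*Proof.* In (i) we may assume $r>0$, since otherwise $\psi_x=0$.

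Suppose that $a,r\le s$ and $w(t)\ge\lambda s/(s+t)^2$. We have $|\psi_y|\le1$ and $\mathbb E\psi_x^2\le2\bar\Phi(t/s)\le e^{-t^2/2s^2}$. Minkowski's inequality gives
$$(\mathbb Eh_g^2)^{1/2}\le\int_0^\infty e^{-t^2/4s^2}\frac{(s+t)^2}{\lambda s}\,dt\lesssim\frac{s^2}\lambda .$$
Taking $s=a$ proves (ii). Taking $s=4r$ and $\lambda=1/4$ proves the second bound in (i).

For the first bound in (i), write
$$\mathbb E\psi_x\psi_y=\operatorname{Cov}\big(\mathbf 1\{\langle g,x\rangle>t\},\mathbf 1\{\langle g,y\rangle>t\}\big)+\big[\bar\Phi(\tfrac ta)-\bar\Phi(\tfrac tr)\big]\big[\bar\Phi(\tfrac tb)-\bar\Phi(\tfrac tr)\big],$$
and use $1/w(t)\le(r+t)^2/r$.

The covariance vanishes if $a=0$. Otherwise Gebelein's inequality bounds it by $|\rho|e^{-t^2/4a^2}$, where $\rho=\langle x,y\rangle/(ab)$. Its contribution to $|\mathbb Eh_g|$ is therefore $\lesssim|\rho|ar$. This quantity is at most $2|\langle x,y\rangle|$ if $b\ge r/2$, and at most $2|a-r||b-r|$ if $b<r/2$.

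For the product term, every $v\ge0$ satisfies
$$|\bar\Phi(t/v)-\bar\Phi(t/r)|\lesssim\frac{|v-r|}r\,e^{-t^2/(4\max(v,r)^2)}.$$
For $v\ge r/2$ this follows from $|\partial_v\bar\Phi(t/v)|\lesssim v^{-1}e^{-t^2/4v^2}$. For $v<r/2$ the left side is at most $\bar\Phi(t/r)$. Applying the bound at $v=a\le4r$ and at $v=b$, the product term contributes
$$\lesssim\frac{|a-r||b-r|}{r^2}\int_0^\infty e^{-t^2/64r^2}\frac{(r+t)^2}r\,dt\lesssim|a-r||b-r|.\qquad∎$$

#### Formal proof

Write $\mathsf S=\mathsf S(\mu,\nu)$. The constants $C$ below do not depend on $C_0$, which is chosen last. Each of the six events (5)–(10) fails with conditional probability at most $\beta/7$.

**Step 1: the first two blocks.** The mean of block 1 satisfies $\mathbb E\|\hat c-c_{\bar\mu}\|^2\le\tau^2/(2k)$. The average of $\|X_i-c_{\bar\mu}\|$ over that block has mean $r_{\bar\mu}\le\tau$ and variance at most $\tau^2/(2k)$. It differs from $\hat r$ by at most $\|\hat c-c_{\bar\mu}\|$. By Markov's inequality and Lemma 10,
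$$\widehat\Lambda:=\Lambda(\bar\mu;\hat c,\hat r)\le C\Big(\Lambda(\bar\mu)+\frac\tau{\sqrt n}\Big),\qquad\hat r+\int\|x-\hat c\|\,d\bar\mu\le C\tau.\tag{5}$$

Fix block 1. Let $X\sim\bar\mu$ be a fresh point, $R=\|X-\hat c\|$ and $Q(s)=\mathbb P(R\ge s)$. Since $\mathbb E\widehat Q=Q$, Jensen's and Markov's inequalities give
$$\widehat I\le C\widehat\Lambda^{4/3}.\tag{6}$$

Next we need a ratio bound of the type studied by Wellner (1978):
$$\widehat Q(s)\ge Q(s)/C\qquad\text{whenever }\widehat Q(s)>0.\tag{7}$$
Fix a large constant $J$. For each $j\ge0$ with $y_j:=2^jJ/(2k)\le1$, let $s_j=\sup\{s:Q(s)\ge y_j\}$. Left continuity gives $Q(s_j)\ge y_j$. Chebyshev's inequality then gives $\mathbb P(\widehat Q(s_j)<y_j/2)\le4\cdot2^{-j}/J$. So outside an event of probability $8/J$, monotonicity yields $\widehat Q(s)\ge Q(s)/4$ whenever $Q(s)\ge J/(2k)$. For the remaining $s$, $\widehat Q(s)>0$ implies $\widehat Q(s)\ge1/(2k)>Q(s)/J$. This proves (7).

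Finally, $(R-\widehat D)_+\le|R-\hat r|\mathbf 1\{R>\widehat D\}$. Comparing $X$ with the $k$ points of block 2 drawn from the same mixture component gives $\mathbb P(R>\widehat D)\le1/(k+1)$. By the Cauchy–Schwarz and Markov inequalities,
$$\int(\|x-\hat c\|-\widehat D)_+\,d\bar\mu\le C\widehat\Lambda/\sqrt n.\tag{8}$$

Now fix block 2, and let $\tilde\mu,\tilde\nu$ be the images of $\mu,\nu$ under $x\mapsto\tilde x$. Clipping changes $\mathsf S$ by at most twice the integral in (8). So for large $C_0$ we have $\mathsf S(\tilde\mu,\tilde\nu)\ge\mathsf S/2>0$. In particular $\widehat D>0$.

**Step 2: the signal.** Put
$$\Delta(g,t)=(\tilde\mu-\tilde\nu)\{x:\langle g,x\rangle>t\},\qquad W_+(g)=\int_0^\infty|\Delta(g,t)|\,dt .$$
Thus $W_+(g)$ is the $\mathrm W_1$ distance between the two laws of $\langle g,x\rangle_+$. It is $l$-Lipschitz in $g$, with $l=\int\|x\|\,d(\tilde\mu+\tilde\nu)\le C\tau$, and $\mathbb EW_+\le l$. By the symmetry $g\to-g$, $\mathbb EW_+=\mathsf S(\tilde\mu,\tilde\nu)/2\ge\mathsf S/4$.

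Lemma 7 gives $\mathbb EW_+^2\le7l\,\mathbb EW_+$. By Chebyshev's inequality, $L^{-1}\sum_\ell W_+(g_\ell)\ge\mathsf S/8$ except with probability $C\tau/(L\mathsf S)\le\beta/7$. Since $\int w\le2$, the Cauchy–Schwarz inequality then gives
$$\mathsf M:=\frac1L\sum_\ell\int_0^\infty\Delta(g_\ell,t)^2\frac{dt}{w(t)}\ge\frac{\mathsf S^2}{128}.\tag{9}$$

**Step 3: the noise.** Use Lemma 12 with $r=\hat r$, and put $h=L^{-1}\sum_\ell h_{g_\ell}$. Let $H^2$ be the mean of $h(\tilde X,\tilde X')^2$ over independent $X,X'\sim\bar\mu$, with the directions fixed. We bound $\mathbb E_gH^2$ by splitting according to $a=\min(\|\tilde X\|,\|\tilde X'\|)$.

Suppose $a\le4\hat r$. We use $\mathbb E_gh^2\le(\mathbb E_gh_g)^2+\mathbb E_gh_g^2/L$. Clipping increases neither $|\langle X-\hat c,X'-\hat c\rangle|$ nor $|R-\hat r|$. Also $\mathbb E\langle X-\hat c,X'-\hat c\rangle^2=\|\mathbb E(X-\hat c)(X-\hat c)^\top\|_F^2$. By Lemma 12(i), this case contributes $\lesssim\widehat\Lambda^4+\hat r^4/L$.

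Suppose $a>4\hat r$. Then $\widehat D\ge a$ is the distance from $\hat c$ to a point of block 2, so $\widehat Q(a)>0$ and $\widehat I>0$. Restricting the integral defining $w$ to $[a/2,a]$ shows that Lemma 12(ii) applies with $\lambda\asymp a^{4/3}\widehat Q(a)^{2/3}/\widehat I$. Put $R_*=\min(R,R')\ge a$. By (7),
$$\mathbb E_gh^2\le\mathbb E_gh_g^2\le C\,\widehat I^{\,2}\big(a/Q(a)\big)^{4/3}\le C\,\widehat I^{\,2}\big(R_*/Q(R_*)\big)^{4/3}.$$
We have $\mathbb P(Q(R)\le y)\le y$, hence $\mathbb P(Q(R_*)\le y)\le y^2$. Therefore
$$\mathbb E\big[Q(R_*)^{-4/3}\,\mathbf 1\{R_*\ge u\}\big]\le\int_0^{Q(u)}y^{-4/3}\,2y\,dy=3Q(u)^{2/3}.$$
Sum over the shells $R_*\in[u,2u)$, $u\in\mathcal D_{\hat r}$. By (4) and (6), this case contributes at most $C\widehat I^{\,2}\widehat\Lambda^{4/3}\le C\widehat\Lambda^4$.

Markov's inequality now gives
$$H\le C\big(\widehat\Lambda^2+\tau^2/\sqrt L\big).\tag{10}$$

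**Step 4: calibration.** Fix the directions too. The statistic $U$ is unchanged if $K(x,y)$ is replaced by $h(\tilde x,\tilde y)$, because their difference has the form $f(x)+f(y)$. By its definition, $h(\tilde x,\tilde y)=\langle\Psi_x,\Psi_y\rangle$ is an inner product in a weighted $L^2$ space. Put $\xi_i=\Psi_{Y_i}-\Psi_{Z_i}$, so that $\|\mathbb E\xi_1\|^2=\mathsf M$. The statistic $U$ is the average, over reorderings of the second group, of
$$U'=\frac1{k(k-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$
Hence $\mathbb EU=\mathsf M$, $\operatorname{Var}U\le\operatorname{Var}U'$, and $\mathbb E(U^\pi)^2\le\mathbb E(U'^\pi)^2$ for uniform $\pi$.

Since $\mu,\nu\le2\bar\mu$, we have $\mathbb E\langle\xi_1,\xi_2\rangle^2\le64H^2$, for the original and the permuted data alike. For the original data,
$$\mathbb E\langle\xi_1,\mathbb E\xi_2\rangle^2\le\mathsf M\,\|\mathbb E\,\xi_1\otimes\xi_1\|_{\rm HS}=\mathsf M\,(\mathbb E\langle\xi_1,\xi_2\rangle^2)^{1/2}\le8\mathsf MH .$$
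Hoeffding's variance formula gives $\operatorname{Var}U\lesssim\mathsf MH/n+H^2/n^2$.

For the permuted data, exchanging the $i$-th members of the two groups preserves the joint law and changes the sign of $\xi_i$. Terms indexed by distinct unordered pairs are therefore orthogonal, and $\mathbb E(U^\pi)^2\lesssim H^2/n^2$.

By (5), (9), (10) and the hypothesis, $H/(n\mathsf M)\le C/C_0^2$. Apply Lemma 9 with $t=\mathsf M/2$, and then Chebyshev's inequality. For large $C_0$, the conditional probability of acceptance is at most $\beta/7$. Adding the seven error probabilities completes the proof. ∎

### C.3 Upper bound in Theorem 4

Let $\mu,\nu\in\mathcal P(B_D)$ and $\mathsf S=\mathsf S(\mu,\nu)>0$. We have $\tau\le D$ and $\tau\le d^{1/4}\Lambda(\bar\mu)$. For $L\ge\max(n,d)$, Theorem 3 therefore applies once $\mathsf S\ge C(\Lambda(\bar\mu)/\sqrt n+D/n)$.

Since $\mathsf S(\bar\mu,\nu)=\mathsf S/2$, Lemma 11 gives, for every $\varepsilon>0$,
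$$\frac{\Lambda(\bar\mu)}{\sqrt n}\lesssim\frac{\Lambda(\nu)}{\sqrt n}+\sqrt{\frac{D\mathsf S}n}\le\frac{\Lambda(\nu)}{\sqrt n}+\varepsilon\mathsf S+\frac D{\varepsilon n}.$$
Choose $\varepsilon$ small enough to absorb $\varepsilon\mathsf S$. This proves the last inequality of Theorem 4. The middle one follows from Theorem 2. ∎

## D LOWER BOUNDS

Put $\gamma=1-\alpha-\beta$. Suppose a mixture of laws $\mu^{\otimes n}$ is within total variation $\gamma/2$ of $\nu^{\otimes n}$. Then every test of level $\alpha$ at $\nu$ has Type II error greater than $\beta$ at one of these $\mu$. The second sample does not help, since its law is the same under both hypotheses.

### D.1 Main ingredient for the proof

The following is a conditioned form of Ingster's second-moment method.

**Lemma 13.** Let $\zeta$ be a symmetric random vector and $\zeta'$ an independent copy. Let $u_\zeta$ be functions with $u_{-\zeta}=-u_\zeta$, $|u_\zeta|\le1$ and $\int u_\zeta\,d\nu=0$. Put $\mu_\zeta=(1+u_\zeta)\nu$ and $\Gamma=\int u_\zeta u_{\zeta'}\,d\nu$. If, for some $p_0>0$,
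$$\mathbb P\big(\mathsf S(\mu_\zeta,\nu)\ge\epsilon\big)\ge p_0\qquad\text{and}\qquad\mathbb Ee^{n\Gamma}\le1+p_0^2\gamma^2,$$
then $\sqrt d\,\epsilon^\dagger_{n,m}(\nu)\ge\epsilon$.

*Proof.* The event $\{\mathsf S(\mu_\zeta,\nu)\ge\epsilon\}$ is symmetric in $\zeta$, because $\mathsf S$ is a norm. Let $\mathbb E_*$ denote expectation with both $\zeta$ and $\zeta'$ conditioned on it. The $\chi^2$ divergence of $\mathbb E_*\mu_\zeta^{\otimes n}$ from $\nu^{\otimes n}$ is
$$\mathbb E_*(1+\Gamma)^n-1\le\mathbb E_*e^{n\Gamma}-1=\mathbb E_*[\cosh(n\Gamma)-1]\le p_0^{-2}\,\mathbb E[\cosh(n\Gamma)-1]\le\gamma^2 .$$
So the total variation distance is at most $\gamma/2$. Finally, $\mathsf S\le\sqrt d\,\mathrm{SW}_1$. ∎

### D.2 Lower bound in Theorem 4

**Contamination.** Choose $x\in B_D$ with $\|x-c_\nu\|\ge D$, and let $\mu=(1-\frac\gamma{2n})\nu+\frac\gamma{2n}\delta_x$. The product laws are within total variation $\gamma/2$, and $\mathsf S(\mu,\nu)\gtrsim\gamma D/n$ by (3). This gives the term $D/n$.

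Now translate so that $c_\nu=0$. Write $R=\|x\|\le2D$, $r=r_\nu$, $\Sigma=\Sigma_\nu$ and $\Lambda(\nu)=\Lambda_1+\Lambda_2+\Lambda_3$. It remains to show $\sqrt d\,\epsilon^\dagger_{n,m}(\nu)\ge c\Lambda_i/\sqrt n$ for each $i$. By the contamination bound, we may assume $\Lambda_i\ge D/\sqrt n$.

Let $\delta\in(0,1/16]$. Each construction below has an absolute $p_0$ and satisfies $\mathbb Ee^{n\Gamma}\le e^{9\delta^2}$. So Lemma 13 applies once $\delta=\delta(\gamma)$ is small enough.

**The term $\Lambda_1$.** Let $\zeta\sim\mathcal N(0,I_d)$ and $b=\sqrt{\delta/n}/\Lambda_1$, so that $bD\le1$. Set
$$u_\zeta(x)=\frac12\Big(\sin(b\langle\zeta,x\rangle)-\int\sin(b\langle\zeta,y\rangle)\,d\nu(y)\Big).$$
The mean of $\mu_\zeta$ is $v(\zeta)/2$, where $v(\zeta)=\int x\sin(b\langle\zeta,x\rangle)\,d\nu$. Since $z\sinh z\ge z^2$,
$$\mathbb E\|v\|^2=\iint\langle x,y\rangle\,e^{-b^2(\|x\|^2+\|y\|^2)/2}\sinh(b^2\langle x,y\rangle)\,d\nu\,d\nu\ge e^{-4}b^2\|\Sigma\|_F^2 .$$
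The map $v$ is Lipschitz with constant $b\|\Sigma\|_{\rm op}$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\|v\|^2\lesssim(\mathbb E\|v\|^2)^2$. By the Paley–Zygmund inequality and (3), with probability at least an absolute $p_0$,
$$\mathsf S(\mu_\zeta,\nu)\gtrsim b\|\Sigma\|_F=\Lambda_1\sqrt{\delta/n}.$$

The function $\Gamma(\zeta,\zeta')$ is odd in each argument, and $\nabla_\zeta\Gamma$ is odd in $\zeta'$. We may thus apply the Maurey–Pisier inequality first in $\zeta$ and then in $\zeta'$:
$$\mathbb Ee^{n\Gamma}\le\mathbb E\exp\Big(\frac{\pi^2n}4\,g^\top Mg'\Big),\qquad M=\frac{b^2}4\operatorname{Cov}_\nu\big(x\cos(b\langle\zeta,x\rangle),\,x\cos(b\langle\zeta',x\rangle)\big).$$
Here $g,g',\zeta,\zeta'$ are independent. For any function $|f|\le1$,
$$\Big\|\int xx^\top f\,d\nu\Big\|_F^2=\iint\langle x,y\rangle^2f(x)f(y)\,d\nu\,d\nu\le\|\Sigma\|_F^2,\qquad\Big\|\int xf\,d\nu\Big\|^2\le\|\Sigma\|_{\rm op}.$$
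Hence $\|M\|_F\le b^2\|\Sigma\|_F/2=\delta/(2n)$. Lemma 8 gives $\mathbb Ee^{n\Gamma}\le e^{2\delta^2}$.

**The term $\Lambda_2$.** Let $\zeta$ be a random sign and $u_\zeta=\zeta\sqrt{\delta/n}\,(R-r)/\Lambda_2$. Then $|u_\zeta|\le2\sqrt\delta\le1$ and $\mathbb Ee^{n\Gamma}=\cosh\delta$. By (3),
$$\mathsf S(\mu_\zeta,\nu)\gtrsim\Big|\int Ru_\zeta\,d\nu\Big|=\Lambda_2\sqrt{\delta/n}.$$

**The term $\Lambda_3$.** Here $r>0$, since otherwise $\Lambda_3=0$. Let $E_0=\{R\le2r\}$ and $q_0=\nu(E_0)\ge1/2$. For $s\in\mathcal D_r$, let $E_s=\{s\le R<2s\}$ and $q_s=\nu(E_s)$. Put
$$\mathcal J=\{s\in\mathcal D_r:q_s\ge1/n\},\qquad I=\sum_{s\in\mathcal J}(s^2q_s)^{2/3}.$$
In the integral defining $\Lambda_3$, use Chebyshev's inequality on $[2r,4r]$. For $t\ge4r$, use $\nu(R\ge t)^{2/3}\le\sum_{s:2s>t}q_s^{2/3}$. The shells outside $\mathcal J$ contribute $\lesssim(D^2/n)^{2/3}$, so
$$\Lambda_3\lesssim\Lambda_2+D/\sqrt n+I^{3/4}.$$
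The first two terms have already been treated. It therefore suffices to obtain the separation $I^{3/4}/\sqrt n$ when $I>0$.

For $s\in\mathcal J$, set $z_s=\sqrt{\delta/n}\,(s^2q_s)^{1/6}I^{-1/4}$ and $y_s=z_s\sqrt{q_s}$. Then
$$\sum_sz_s^4=\frac{\delta^2}{n^2},\qquad y_s\le\sqrt\delta\,q_s,\qquad\sum_ss\,y_s=I^{3/4}\sqrt{\delta/n}=:\epsilon .$$
With independent signs $\zeta_s$, define
$$u_\zeta=\sum_{s\in\mathcal J}\zeta_sy_s\Big(\frac{\mathbf 1_{E_s}}{q_s}-\frac{\mathbf 1_{E_0}}{q_0}\Big).$$
Then $|u_\zeta|\le2\sqrt\delta$. Also $\Gamma=\zeta^\top M\zeta'$ with $M=\operatorname{diag}(z_s^2)+yy^\top/q_0$, and $\|M\|_F\le3\delta/n$. Lemma 8 gives $\mathbb Ee^{n\Gamma}\le e^{9\delta^2}$.

By Jensen's inequality in $g$,
$$\mathsf S(\mu_\zeta,\nu)\ge\int_0^\infty\Big|\int\bar\Phi(t/R)\,u_\zeta\,d\nu\Big|\,dt .$$
For $t\in[s/2,s]$, the coefficient of $\zeta_s$ in the inner integral is at least $y_s[\bar\Phi(t/s)-\bar\Phi(2t/s)]\gtrsim y_s$. The mean absolute value of a Rademacher sum is at least each of its coefficients, so $\mathbb E\,\mathsf S(\mu_\zeta,\nu)\gtrsim\epsilon$. On the other hand, $\mathsf S(\mu_\zeta,\nu)\le\int R|u_\zeta|\,d\nu\le3\epsilon$ for every $\zeta$. Hence $\mathsf S(\mu_\zeta,\nu)\gtrsim\epsilon$ with probability at least an absolute $p_0$. This completes the proof of Theorem 4. ∎

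### D.3 Proof of Theorem 5(ii)

By scaling, take $\kappa=1$. Let $\nu=\mathcal N(0,I_d)$ and $\mu_\zeta=\mathcal N(a\zeta,I_d)$, where $\zeta$ is uniform on $\{\pm1\}^d$ and $a=\sqrt{\delta/n}\,\min(d,L)^{-1/4}$. By (3), $\mathrm{SW}_1(\mu_\zeta,\nu)\gtrsim a$.

Condition on the directions, and let $P$ be the orthogonal projector onto their span. Then $\|P\|_F^2\le\min(d,L)$. For the projected data, the $\chi^2$ divergence of the mixture from the null is $\mathbb Ee^{na^2\zeta^\top P\zeta'}-1\le e^{\delta^2}-1$, by Lemma 8. For small $\delta$ the total variation distance is at most $\gamma/2$, and this remains true after averaging over the directions. ∎

## E THE PLUG-IN TEST

### E.1 Main ingredient for the proof

The next lemma is a quantitative relative of the inequality $\mathbb E|X+X'|\ge\mathbb E|X-X'|$ for i.i.d. variables (see Buja et al., 1994).

**Lemma 14.** Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\{-1,0,1\}$, with mean $\Delta$ and $q=\mathbb P(\xi_1\ne0)>0$. Put $s^2=nq+n^2\Delta^2$, and define $\omega\in[0,\infty]$ by $\tanh\omega=|\Delta|/q$. Let $N_1=\sum_{i\le j}\xi_i$, $N_2=\sum_{i>j}\xi_i$, and
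$$G_j=\mathbb E|N_1+N_2|-\mathbb E|N_1-N_2|.$$
Then $0\le G_j\le2\omega^2s^3$ for all $j$. If $n/4\le j\le3n/4$, then $G_j\gtrsim n^2\Delta^2/\max(1,s)$.

*Proof.* We may assume $\Delta\ge0$. Reversing all signs shows that $\mathbb P(N_i=-a)=e^{-2\omega a}\,\mathbb P(N_i=a)$ for $a>0$. So $\mathbb E[\operatorname{sgn}N_i\mid|N_i|]=\tanh(\omega|N_i|)$, read as $0$ when $N_i=0$. Since $|a+b|-|a-b|=2\operatorname{sgn}(ab)\min(|a|,|b|)$,
$$G_j=2\,\mathbb E\big[\tanh(\omega|N_1|)\tanh(\omega|N_2|)\min(|N_1|,|N_2|)\big].$$
This is nonnegative, and at most $2\omega^2\,\mathbb E|N_1|^{3/2}\,\mathbb E|N_2|^{3/2}\le2\omega^2s^3$.

For $n/4\le j\le3n/4$ we have $\mathbb EN_i^2\asymp s^2$ and $\mathbb EN_i^4\lesssim s^2+s^4$. By the Paley–Zygmund inequality and integrality, $|N_i|\gtrsim\max(1,s)$ with probability $\gtrsim\min(1,s^2)$. Also $\omega\ge\Delta/q$. There are two cases.

- If $s\le1$, then $G_j\gtrsim s^4\Delta^2/q^2\ge n^2\Delta^2$.
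- If $s>1$, then $G_j\gtrsim s\min(1,s\Delta/q)^2\ge s(n\Delta/s)^2$. ∎

### E.2 Proof of Theorem 5(i)

Take $\kappa=1$. Write $W(\theta)=\mathrm W_1(\Pi^\theta_\#\mu,\Pi^\theta_\#\nu)$ and
$$\overline W=\frac1L\sum_\ell W(\theta_\ell),\qquad\lambda=\Big\|\frac1L\sum_\ell\theta_\ell\theta_\ell^\top\Big\|_{\rm op}\le1 .$$

**The directions.** On $\mathbb R^d$, the function $W$ is homogeneous of degree one and $(2+\|c_\mu-c_\nu\|)$-Lipschitz. Lemma 7 and (3) give $\int W^2d\sigma\lesssim\mathrm{SW}_1^2+\mathrm{SW}_1/\sqrt d$. Since $\sqrt d\,\theta_\ell$ is isotropic and sub-Gaussian, $\mathbb E\lambda\lesssim1/d+1/L$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). So for large $C_0$, with probability at least $1-\beta/2$,
$$\overline W\ge\mathrm{SW}_1(\mu,\nu)/2\qquad\text{and}\qquad\lambda\le C/\min(d,L).$$
Fix such directions.

**Fluctuations.** For fixed $\pi$, the statistic $T^\pi$ is $(\sqrt\lambda/n)$-Lipschitz in each of the $2n$ observations. The Efron–Stein and Poincaré inequalities give
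$$\operatorname{Var}(T^\pi\mid\pi)\le2\lambda/n.\tag{11}$$

**Means.** The mean $\mathbb E[T^\pi\mid\pi]=:\overline T_j$ depends only on the number $j$ of $Y$'s in the first group. The unpermuted statistic has $j=n$. Apply Lemma 14 to
$$\xi_i=\mathbf 1\{\langle\theta_\ell,Y_i\rangle\le t\}-\mathbf 1\{\langle\theta_\ell,Z_i\rangle\le t\},$$
with $G_j=0$ if $q=0$. The difference between the counts of the two groups has the law of $N_1-N_2$, so
$$\overline T_n-\overline T_j=\frac1{nL}\sum_\ell\int_{\mathbb R}G_j(\theta_\ell,t)\,dt.\tag{12}$$
If $F_1,F_2$ are the projected distribution functions, then $\Delta=F_1-F_2$ and $q=v+\Delta^2$, where $v=F_1(1-F_1)+F_2(1-F_2)$.

We claim that in every direction
$$\int\sqrt v\,dt\lesssim1,\qquad\int v\,\mathbf 1\{v\le1/n\}\,dt\lesssim1/n.\tag{13}$$
Suppose $1-F_i(t)\le1/2$. Take a smooth 1-Lipschitz $f$ that vanishes on $(-\infty,t]$ and equals $2$ on $[t+3,\infty)$. The Poincaré inequality gives
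$$2(1-F_i(t+3))\le\tfrac12\mathbb Ef^2\le\operatorname{Var}f\le1-F_i(t).$$
The left tail is treated in the same way. So for $y\le1/2$, the set where $\min(F_i,1-F_i)\in(y/2,y]$ has length at most $6$. Summing over dyadic $y$ proves (13).

On $\{s<1\}$ we have $|\Delta|\le v+\Delta^2=q<1/n$, hence $|\Delta|\le2v$. By (13), this region contributes $\lesssim1/n$ to $\overline W$, which is at most $\overline W/2$ for large $C_0$. Everywhere, $s\lesssim\sqrt{nv}+n|\Delta|$. For $n/4\le j\le3n/4$, Lemma 14, the Cauchy–Schwarz inequality and (13) give
$$\overline T_n-\overline T_j\gtrsim\frac1L\sum_\ell\int_{s\ge1}\frac{n\Delta^2}s\,dt\gtrsim\frac{\overline W^2}{n^{-1/2}+\overline W}.$$

**Conclusion.** By hypothesis, $\overline W\ge(C_0/C)\lambda^{1/4}n^{-1/2}$. The gap is therefore an arbitrarily large multiple of $\sqrt{\lambda/n}$ when $C_0$ is large. For uniform $\pi$, the count $j$ is hypergeometric, and it lies outside $[n/4,3n/4]$ with probability at most $4/n$. Apply Lemma 9 with $t$ halfway between $\overline T_n$ and $\max_{n/4\le j\le3n/4}\overline T_j$. By (11) and Chebyshev's inequality, the conditional Type II error is at most $\beta/2$. ∎

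### E.3 Proof of Proposition 6

Constants may now depend on $B$. Since $\epsilon(\phi^{\rm plug},\nu)\ge\epsilon^\dagger_{n,n}(\nu)$, we may assume that $d$ exceeds a large constant. We let $n\to\infty$ with $d$ fixed, and all estimates are uniform in $L\ge d$.

By scaling, take $D=\sqrt n\,d^{1/4}$. Choose vectors with $\|x_0\|=D$ and $\|v_0\|=\delta d^{3/8}/\sqrt n$. For a large constant $J$ and a small constant $\delta$, put
$$\nu=\Big(1-\frac Jn\Big)\mathcal N(0,I_d)+\frac Jn\delta_{x_0},\qquad\mu=\Big(1-\frac Jn\Big)\mathcal N(v_0,I_d)+\frac Jn\delta_{x_0}.$$
The distributions for the proposition are these two, conditioned on $B_D$. Conditioning changes the law of the data in total variation, and the value of $\mathrm{SW}_1$, by amounts exponentially small in $n$. We therefore compute the power without it.

We have $\mathrm{SW}_1(\mu,\nu)\gtrsim\delta d^{-1/8}n^{-1/2}$. Lemma 10 and Gaussian concentration give $\Lambda(\nu)\lesssim\Lambda(\nu;0,\sqrt d)\lesssim\sqrt J\,d^{1/4}$, with or without conditioning. By Theorem 4, $\epsilon^\dagger_{n,n}(\nu)\le Cd^{-1/4}n^{-1/2}$. So it suffices to show that $\phi^{\rm plug}$ has power below $1-\beta$ against $\mu$.

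**The atom separates from the bulk.** Generate two Gaussian samples, and then replace each point by $x_0$ independently with probability $J/n$. Let $T_0^\pi$ be the statistic before replacement, $\varrho$ the largest norm of a Gaussian point, and $N$ the number of replacements. Let $O^\pi$ be the absolute difference between the numbers of replaced points in the two groups. Split each integral defining $\mathrm W_1$ into $[-\varrho,\varrho]$ and its complement. This gives, for all $\pi$,
$$|T^\pi-T_0^\pi-aO^\pi|\le\frac{3\varrho N}n=o_{\mathbb P}(n^{-1/2}),\qquad a=\frac1{nL}\sum_\ell|\langle\theta_\ell,x_0\rangle| .$$
By Chebyshev's inequality, $a\ge\frac12d^{-1/4}n^{-1/2}$ with probability $1-O(1/d)$.

**The bulk varies by less than $a$.** By (11) and $\mathbb E\lambda\lesssim1/d$, the statistic $T_0^\pi$ differs from its conditional mean $\overline T_j$ by $\lesssim(nd)^{-1/2}$ in $L^2$. In a direction with shift $b=|\langle\theta,v_0\rangle|\le1$, the quantities in Lemma 14 satisfy
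$$2\omega=\Big|\log\frac{F_1(1-F_2)}{F_2(1-F_1)}\Big|\lesssim b(1+|t|),\qquad s^2\lesssim n(1+nb^2)e^{-t^2/4}.$$
By (12), the upper bound in Lemma 14, and $n\|v_0\|^2\le d$,
$$\mathbb E\max_j|\overline T_n-\overline T_j|\lesssim\sqrt n\;\mathbb E_\theta\big[b^2(1+nb^2)^{3/2}\big]\lesssim\frac{\sqrt n\,\|v_0\|^2}d=\delta^2d^{-1/4}n^{-1/2}.$$
Take $\delta$ small, $d$ large and then $n$ large. With probability at least $1-\gamma/4$,
$$|T^\pi-\overline T_n-aO^\pi|<a/2\qquad\text{for all }\pi\in\{\mathrm{id},\pi_1,\dots,\pi_B\}.$$

**The decision depends only on the atom.** On this event, the tests (1) based on $T$ and on $O$ agree unless $O^{\pi_b}=O^{\rm id}$ for some $b$. As $n\to\infty$, the pair $(O^{\rm id},O^{\pi_b})$ converges in law to the absolute values of two independent simple random walks, evaluated at a common independent $\mathrm{Poisson}(2J)$ time. The limiting probability of a tie is thus $\lesssim BJ^{-1/2}$, which is below $\gamma/4$ for large $J$.

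The replacement indicators are exchangeable, so the test based on $O$ rejects with probability at most $\alpha$. The power of $\phi^{\rm plug}$ is therefore at most $\alpha+\gamma/2+o(1)<1-\beta$. ∎
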